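\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm, bm, natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\newapp}[1]{\setcounter{equation}{0}\setcounter{subsection}{0}%
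\setcounter{lem}{0}\renewcommand{\theequation}{#1.\arabic{equation}}%
\renewcommand{\thesubsection}{#1.\arabic{subsection}}%
\renewcommand{\thelem}{#1.\arabic{lem}}}

\title{Short proofs for local polynomial regression\\ with pooled responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Mou, Li and Huang introduced three local polynomial estimators of a conditional mean for responses recorded only as pool averages, and derived their asymptotic expansions under random and homogeneous pooling. We give short, self-contained proofs of both of their theorems, with the corrections that the statements need. Under random pooling, the two consistent estimators have exactly the same population target as the estimator based on unpooled data, so one bias calculation suffices. Under homogeneous pooling, a telescoping sum compares the pooled and unpooled estimators directly, and weakens the bandwidth condition from $Jh^4\to\infty$ to $Jh\to\infty$. The expansion printed for the inconsistent estimator is false in general, and we prove the correct one.
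\end{abstract}

\section{Introduction}
When assays are expensive, specimens from several individuals are often mixed and measured once. The analyst then sees each individual's covariate $X$, but only the average of the responses $Y$ in each pool. The quantity of interest is still the individual-level mean $m(x)=E(Y|X=x)$.

Linear regression on group averages was studied by \citet{prais1954}. For pooled biomarkers, \citet{lin2018} treated a single-index model, and \citet{wang2022} a varying-coefficient model. In the nonparametric setting, \citet{linton2002} considered data in which covariates are aggregated as well. For binary group testing data, \citet{delaigle2011} dealt with pools formed at random, and \citet{delaigle2012} with homogeneous pools, formed by sorting the covariate.

The work closest to ours is \citet{wang2020}, henceforth WMLH. Their Theorem~4.1 gives expansions for three estimators of $m(x)$ under random pooling, and their Theorem~4.2 covers two of these under homogeneous pooling. For random pools they expand the means and variances of the entries of the normal equations separately for each estimator. For homogeneous pools they use the empirical quantile process. We know of no other proof of these results. Our references and corrections are to the arXiv version of January 2020.

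In this article, we replace those calculations by two observations. First, the residual from the population local polynomial fit is orthogonal to constants under the kernel weight. This makes the product-weighted equations exactly unbiased for that fit, so their bias needs no separate expansion. Second, sorted pools occupy disjoint intervals, so the total change that pooling makes to the weights is bounded, however large the sample. The tools are classical. The view of least squares as estimating a population projection is that of \citet{white1980}, and the unpooled expansion, which we rederive, is due to \citet{ruppert1994} and \citet{fan1996}. Bounding differences within blocks of order statistics by a total variation is familiar from sliced inverse regression \citep{hsing1992, zhu1995}.

Sections~\ref{s:random} and \ref{s:homo} recall the estimators. Section~\ref{s:compare} states the theorems and accounts for each difference from the original statements. Section~\ref{s:discuss} concludes, and Appendices A--D contain the proofs.

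\section{Estimators under random pooling}
\label{s:random}
There are $J$ pools of a fixed size $c$, and $N=cJ$. Under random pooling, the pairs $(X_{jk},Y_{jk})$, for $j=1,\ldots,J$ and $k=1,\ldots,c$, are independent copies of $(X,Y)$. One observes the collection $\bbX$ of all covariates and the averages $Z_j=c^{-1}\sum_kY_{jk}$. Fix a point $x$ and an order $p\ge0$, let $K$ be a kernel and $h$ a bandwidth, and put
\[
\bv(t)=(1,t,\ldots,t^p)^\T,\qquad \bu=\bv(X-x),\qquad w=h^{-1}K\{(X-x)/h\}.
\]
Subscripts $jk$ indicate evaluation at an individual, and a bar indicates a pool average, as in $\bar\bu_j=c^{-1}\sum_k\bu_{jk}$. With $\hat\mu=J^{-1}\sum_jZ_j$, consider
\begin{align*}
Q_0(\btheta)&=\sum_{j,k}(Y_{jk}-\bu_{jk}^\T\btheta)^2w_{jk},&
Q_1(\btheta)&=\sum_j(Z_j-\bar\bu_j^\T\btheta)^2\bar w_j,\\
Q_2(\btheta)&=\sum_j(Z_j-\bar\bu_j^\T\btheta)^2\prod_kw_{jk},&
Q_3(\btheta)&=\sum_{j,k}\{cZ_j-(c-1)\hat\mu-\bu_{jk}^\T\btheta\}^2w_{jk}.
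\end{align*}
Let $\hat m_a(x)$ be the first coordinate of the solution of the normal equations of $Q_a$. Thus $\hat m_0(x)$ is the unpooled estimator, and $\hat m_1(x)$, $\hat m_2(x)$, $\hat m_3(x)$ are the average-weighted, product-weighted and marginal-integration estimators of WMLH. In each case below, the solution is unique with probability tending to one; otherwise the estimator is set to zero.

\section{Estimators under homogeneous pooling}
\label{s:homo}
Under homogeneous pooling, the $N$ independent pairs are first sorted by covariate, and each pool consists of $c$ consecutive individuals. We keep the labels $jk$ for the sorted data, and define $\hat m_1(x)$ and $\hat m_2(x)$ by $Q_1$ and $Q_2$ as before. Given $\bbX$, the responses remain independent, with means $m(X_{jk})$ and variances $\sigma^2(X_{jk})$, where $\sigma^2(s)=\Var(Y|X=s)$.

\section{Comparisons of the estimators}
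\label{s:compare}
\subsection{Asymptotic bias and variance}
We assume Conditions (A1)--(A3) of Appendix A throughout. Write $f$ and $f'$ for the density $f_X$ of $X$ and its derivative at $x$. Let $\beta_\ell=m^{(\ell)}(x)/\ell!$, $\bbeta=(\beta_0,\ldots,\beta_p)^\T$, $\be_1=(1,0,\ldots,0)^\T$ and $\mu_\ell=\int t^\ell K(t)\,dt$. As in WMLH,
\[
\bmu^*_\ell=\int t^\ell\bv(t)K(t)\,dt,\quad
\tilde\bmu_\ell=\int t^\ell\bv(t)\bv(t)^\T K(t)\,dt,\quad
\tilde\bnu_0=\int\bv(t)\bv(t)^\T K^2(t)\,dt.
\]
The bias and variance constants are
\begin{align}
B_K(h)&=h^{p+1}\be_1^\T\tilde\bmu_0^{-1}\Big\{\beta_{p+1}\bmu^*_{p+1}
+h\Big(\beta_{p+2}+\beta_{p+1}\frac{f'}{f}\Big)\bmu^*_{p+2}
-h\beta_{p+1}\frac{f'}{f}\tilde\bmu_1\tilde\bmu_0^{-1}\bmu^*_{p+1}\Big\},\label{eq:B}\\
V_K&=\be_1^\T\tilde\bmu_0^{-1}\tilde\bnu_0\tilde\bmu_0^{-1}\be_1>0.\nonumber
\end{align}
With $|\cdot|$ the Euclidean norm of a vector or of the entries of a matrix, put $r=m(X)-\bu^\T\bbeta$ and $\psi=|\bu|(|\bu|+|Y|)$. The condition $E\psi<\infty$ says that $X$ has $2p$ moments and that $Y$ and $X^pY$ are integrable. Under it, define $\bDelta^*_0=E\bu$, $\tilde\bDelta_0=E(\bu\bu^\T)$, $R_{0,p}=Er$, $\bR_p^*=E(\bu r)$, and
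\begin{align*}
\bL_0&=\frac{c-1}{c^2}(R_{0,p}\be_1+\bR^*_p)+\frac{(c-1)(c-2)}{c^2}R_{0,p}\bDelta_0^*,\\
\bM&=\frac{\be_1\be_1^\T}{c^2}+\frac{c-1}{c^2}(\tilde\bDelta_0+\bDelta_0^*\be_1^\T+\be_1\bDelta_0^{*\T})
+\frac{(c-1)(c-2)}{c^2}\bDelta_0^*\bDelta_0^{*\T}.
\end{align*}

The first theorem is for random pools. Its three parts are proved in Appendices A, B and C.

\begin{them}\label{th:random}
Under random pooling, let $h\to0$ and $Jh\to\infty$.
\begin{itemize}
\item[(i)] If $c\ge2$ and $E\psi<\infty$, then $\bM$ is positive definite and $\hat m_1(x)-m(x)\to\be_1^\T\bM^{-1}\bL_0$ in probability. If $E\psi^2<\infty$ as well, then
\[
\hat m_1(x)-m(x)=\be_1^\T\bM^{-1}\bL_0+O(h^2)+O_P\{(Jh)^{-1/2}\}.
\]
\item[(ii)] If $Jh^c\to\infty$, then
\[
\hat m_2(x)-m(x)=B_K(h)+O(h^{p+3})+O_P\{(Jh^c)^{-1/2}\}.
\]
\item[(iii)] If $\Var(Y)<\infty$, then, with $\bar\sigma^2=E\{\sigma^2(X)\}$,
\begin{align*}
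\hat m_3(x)-m(x)&=B_K(h)+O(h^{p+3})+O_P\{(Nh)^{-1/2}\},\\
Nh\,\Var\{\hat m_3(x)|\bbX\}&=\{\sigma^2(x)+(c-1)\bar\sigma^2\}V_K/f+o_P(1).
\end{align*}
\end{itemize}
\end{them}

When $c=1$ the estimators coincide, and the original part (i) asserts only an error of $O(h^2)+O_P\{(Nh)^{-1/2}\}$. This follows from (ii), because $\mu_1=0$ gives $B_K(h)=O(h^2)$. In part (iii), WMLH multiply the $O_P$ term by $\{\sigma^2(x)+(c-1)\bar\sigma^2\}^{1/2}$. A fixed positive factor does not change an $O_P$ statement, and the variance formula records what this one means.

WMLH state part (ii) with a longer bias formula, obtained from \eqref{eq:B} by the replacements
\begin{equation}\label{eq:replace}
\begin{gathered}
\tilde\bmu_0\mapsto\tilde\bmu_0+(c-1)\bmu_0^*\bmu_0^{*\T},\qquad
\bmu_\ell^*\mapsto\bmu_\ell^*+(c-1)\mu_\ell\bmu_0^*,\\
\tilde\bmu_1\mapsto\tilde\bmu_1+(c-1)(\bmu_0^*\bmu_1^{*\T}+\bmu_1^*\bmu_0^{*\T}).
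\end{gathered}
\end{equation}
Appendix B shows that these leave $B_K(h)$ unchanged. So their formula is correct, but it does not depend on $c$. They note the agreement with the unpooled bias for $p=0,1$, while remarking that in general the biases differ. In fact they agree for every $p$.

The second theorem is for homogeneous pools, and is proved in Appendix D. Let $K_1=K$ and $K_2=K^c$, and let $\hat m_{0,a}(x)$ be the unpooled estimator with kernel $K_a$.

\begin{them}\label{th:homo}
Under homogeneous pooling, suppose that $K$ vanishes outside $[-1,1]$ and has bounded variation, and let $h\to0$ and $Jh\to\infty$. Let $a\in\{1,2\}$, and suppose that the matrix $\tilde\bmu_0$ of $K_a$ is nonsingular. Then
\begin{equation}\label{eq:close}
\big(E[\{\hat m_a(x)-\hat m_{0,a}(x)\}^2|\bbX]\big)^{1/2}=O_P\{(Nh)^{-1}\},
\end{equation}
and
\begin{align*}
\hat m_a(x)-m(x)&=B_{K_a}(h)+O(h^{p+3})+O_P\{(Nh)^{-1/2}\},\\
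Nh\,\Var\{\hat m_a(x)|\bbX\}&=\sigma^2(x)V_{K_a}/f+o_P(1).
\end{align*}
\end{them}

The last two displays are the conclusions of Theorem~4.2 of WMLH, whose variance formulas have $\tilde\bmu_0$ misprinted for the final factor $\tilde\bmu_0^{-1}\be_1$. Their hypotheses, a bounded $K'$ and $Jh^4\to\infty$, are stronger than ours.

\subsection{Remarks on the original statement}
Theorem~\ref{th:random} makes explicit two tacit assumptions. One is that the inverted moment matrix is nonsingular. The other is that $Jh\to\infty$, or $Jh^c\to\infty$ in (ii). Without this, a compactly supported kernel gives every pool zero weight with probability not tending to zero. There are three further differences, and in each case the statement as printed is false.

\medskip\noindent
{\it The limit in (i).} In place of $\bM$, WMLH have a matrix $\bM_0$ in which $\be_1\be_1^\T$ is replaced by $\tilde\bmu_0$ and each other $\be_1$ by $\bmu_0^*$. They also have a term of order $h$. For $p=0$ the two versions agree. Now take $p=1$, $c=2$, $x=0$, $X\sim N(1,1)$, $m(s)=s^2$, standard normal errors and the Epanechnikov kernel, for which $\mu_2=1/5$. Then
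\[
\bL_0=\begin{pmatrix}1\\1\end{pmatrix},\qquad
\bM=\frac14\begin{pmatrix}4&2\\2&2\end{pmatrix},\qquad
\bM_0=\frac14\begin{pmatrix}4&2\\2&2+\mu_2\end{pmatrix}.
\]
By Theorem~\ref{th:random}-(i) the error tends to $0$, whereas the printed limit is $\mu_2/(1+\mu_2)=1/6$. The cause is that factors $\mathrm{diag}(1,h,\ldots,h^p)$ are lost in the last step of their derivation. Their earlier expansion of the mean design matrix does converge to $f\bM$.

\medskip\noindent
{\it The moments in (i).} WMLH claim the rate assuming only $2p$ moments of $X$, although the variances in their proof are finite only if $E\psi^2<\infty$. To see that an extra condition is needed, take $p=0$, $c=2$, $x=0$, $h=J^{-1/2}$, the uniform kernel on $[-1,1]$, and $Y=X$ with density proportional to $(1+s^2)^{-5/4}$. The printed result gives $\hat m_1(0)=O_P(J^{-1/4})$. Here $\hat m_1(0)=\sum_jn_jZ_j/\sum_jn_j$, where $n_j$ counts the members of pool $j$ in $[-h,h]$, and $\sum_jn_j=O_P(J^{1/2})$. With $y=J^{1/3}$,
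\[
P(|n_jZ_j|>y)\ge P(|X|\le h)P(|X|>2y+1)\asymp J^{-1}.
\]
The $n_jZ_j$ are independent and symmetric, so L\'evy's inequality gives $2P(|\sum_jn_jZ_j|>y)\ge P(\max_j|n_jZ_j|>y)$ \citep[Proposition~2.3]{ledoux1991}. The right side stays away from zero, so $\hat m_1(0)$ is not even $o_P(J^{-1/6})$.

\medskip\noindent
{\it Kernels with unbounded support.} For these, (A3) supplies a tail condition, which WMLH do not state. Some such condition is needed. Take $p=0$, $c=1$, $x=0$, $h=N^{-1/5}$, the Gaussian kernel, a Cauchy $X$ and $Y=\exp(X^4)$. With probability tending to one, some covariate exceeds $N^{1/2}$, and its term alone makes the estimator larger than $N^{-1}\exp(N^2/2)$.

\section{Discussion}
\label{s:discuss}
Four of the five expansions above come from a single one, that of the population fit $\btheta_h$ in \eqref{eq:bias}. Under random pooling, $\hat m_2(x)$ and $\hat m_3(x)$ both estimate its intercept, and differ in their sampling error. Under homogeneous pooling, $\hat m_1(x)$ and $\hat m_2(x)$ are within $O_P\{(Nh)^{-1}\}$ of unpooled estimators. The remaining case is $\hat m_1(x)$ under random pooling. There the weight holds one member of the pool at $x$ and leaves the others free, so the limit is a global regression.

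Like the original theorems, ours concern a fixed pool size and an interior point. It would be of interest to see how far the argument of Appendix D extends when $c$ grows with $N$, as \citet{delaigle2012} allow for binary responses.

\newapp{A}
\section*{Appendix A: Proof of Theorem~\ref{th:random}-(i)}
\subsection{Regularity conditions}
Put $U=X-x$ and $T=U/h$.
\begin{itemize}
\item[(A1)] On some interval $[x-\eta,x+\eta]$, $m$ has $p+3$ continuous derivatives, $f_X$ has two, and $\sigma^2$ is continuous. Also $f>0$.
\item[(A2)] $K$ is even, $\mu_0=1$, and $\tilde\bmu_0$ is nonsingular.
\item[(A3)] $\int|t|^{2p+3}|K(t)|\,dt$ and $\int(1+t^{4p})K^2(t)\,dt$ are finite, and
\[
E\{w^2T^{2p}(Y^2+U^{2p});\,|U|>\eta\}=O(h^{2p+6}).
\]
\end{itemize}
Nonsingularity is automatic for a nonnegative kernel. For a compactly supported kernel, (A3) says only that $\int K^2<\infty$, and (A1)--(A3) then follow from Conditions (C1)--(C5) of WMLH together with nonsingularity. Condition (A3) also holds if $EY^2<\infty$ and $K$ is bounded and $O(|t|^{-2p-5})$, as the Gaussian kernel is. Indeed, in that case $w^2T^{2p}=O(h^{2p+6}|U|^{-2p})$ uniformly on $\{|U|>\eta\}$.

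\subsection{Results used in all the proofs}
We take $h<\min(1,\eta)$, and write $C$ for constants free of $h$ and $J$. Let $\bH=\mathrm{diag}(1,h,\ldots,h^p)$ and $\bv=\bv(T)$, so that $\bu=\bH\bv$ and $1\le|\bu|\le|\bv|$. Using $\bv$ in place of $\bu$ in any $Q_a$ does not change the fitted intercept. Put $\phi=|w|\,|\bv|(|\bv|+|Y|)$.

\begin{lem}\label{l:one}
We have $E\phi=O(1)$, $E\phi^2=O(h^{-1})$, and
\begin{align}
\bS_h:=E(w\bv\bv^\T)&=f\tilde\bmu_0+hf'\tilde\bmu_1+O(h^2),\label{eq:S}\\
E(w\bv r)&=h^{p+1}\{\beta_{p+1}f\bmu^*_{p+1}+h(\beta_{p+2}f+\beta_{p+1}f')\bmu^*_{p+2}+O(h^2)\}.\label{eq:r}
\end{align}
\end{lem}

\begin{proof}
On $\{|U|\le\eta\}$, substitute $X=x+ht$. There $f_X$ and $E(Y^2|X)$ are bounded, which gives the bounds for $\phi$ on this event. For the expansions, integrate the Taylor formulas
\begin{align*}
f_X(X)&=f+f'U+O(U^2),\\
f_X(X)\,r&=\beta_{p+1}fU^{p+1}+(\beta_{p+2}f+\beta_{p+1}f')U^{p+2}+O(|U|^{p+3}).
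\end{align*}
For a compactly supported kernel this is the whole proof. In general, the integrals may be extended to the real line within the stated errors, since $\int_{|t|>\eta/h}|t|^\ell|K|=O(h^{2p+3-\ell})$ for $\ell\le2p+3$. On $\{|U|>\eta\}$ we have $|\bv|\le C|T|^p$ and $r^2\le C\{E(Y^2|X)+U^{2p}\}$, so (A3) gives
\begin{equation}\label{eq:far}
E(\phi^2;\,|U|>\eta)=O(h^6),\qquad E(|w\bv r|^2;\,|U|>\eta)=O(h^{2p+6}).
\end{equation}
By the Cauchy--Schwarz inequality, this event contributes only to the remainders.
\end{proof}

Define the population fit $\btheta_h=\bS_h^{-1}E(w\bv Y)$ and its residual $\varepsilon=Y-\bv^\T\btheta_h$. By definition, and because the first coordinate of $\bv$ is one,
\begin{equation}\label{eq:orth}
E(w\bv\varepsilon)=\bm{0},\qquad E(w\varepsilon)=0.
\end{equation}
Moreover $\btheta_h-\bH\bbeta=\bS_h^{-1}E(w\bv r)$, and \eqref{eq:S} gives $\bS_h^{-1}=f^{-1}\tilde\bmu_0^{-1}-hf'f^{-2}\tilde\bmu_0^{-1}\tilde\bmu_1\tilde\bmu_0^{-1}+O(h^2)$. Multiplying by \eqref{eq:r} yields
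\begin{equation}\label{eq:bias}
\be_1^\T\btheta_h-m(x)=B_K(h)+O(h^{p+3}).
\end{equation}

\begin{lem}\label{l:solve}
For each $J$, let $(\bA_j,\bb_j)$, $j=1,\ldots,J$, be independent copies of a pair $(\bA,\bb)$ consisting of a square matrix and a vector. Suppose that $E\bA$ has a nonsingular limit, $E\bb=O(1)$, $E(|\bA|+|\bb|)^2=O(h^{-q})$, and $Jh^q\to\infty$. Then
\[
\Big(\sum_j\bA_j\Big)^{-1}\sum_j\bb_j=(E\bA)^{-1}E\bb+O_P\{(Jh^q)^{-1/2}\}.
\]
\end{lem}

\begin{proof}
By Chebyshev's inequality, the averages of the $\bA_j$ and $\bb_j$ are within $O_P\{(Jh^q)^{-1/2}\}$ of their means. The map $(\bA,\bb)\mapsto\bA^{-1}\bb$ is Lipschitz for bounded $\bb$ and for $\bA$ near a nonsingular matrix.
\end{proof}

Below we drop the index $j$ when working with one pool. We bound pool averages by using the fact that an average of numbers not less than one is at most their product.

\subsection{The average-weighted estimator}
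The normal equations have $\bA=\bar w\bar\bu\bar\bu^\T$ and $\bb=\bar w\bar\bu Z$. By symmetry,
\[
E\bA=E(w_1\bar\bu\bar\bu^\T),\qquad E\bb-(E\bA)\bbeta=E(w_1\bar\bu\bar r).
\]
Since $\bu=\bH\bv$, $\mu_0=1$ and $\mu_1=0$, Lemma~\ref{l:one} gives
\[
E(w\bu\bu^\T)=f\be_1\be_1^\T+O(h^2),\qquad E(w\bu r)=O(h^2).
\]
These include the values of $Ew$, $E(w\bu)$ and $E(wr)$. So, up to $O(h^2)$, integrating out the first member amounts to setting $(\bu_1,r_1)=(\be_1,0)$ and multiplying by $f$. With $\bu^\circ=c^{-1}(\be_1+\sum_{k\ge2}\bu_k)$ and $r^\circ=c^{-1}\sum_{k\ge2}r_k$, independence gives $E(\bu^\circ\bu^{\circ\T})=\bM$ and $E(\bu^\circ r^\circ)=\bL_0$. Hence
\[
E\bA=f\bM+O(h^2),\qquad E\bb-(E\bA)\bbeta=f\bL_0+O(h^2).
\]
If $\bm a^\T\bM\bm a=0$, then $\bm a^\T\bu^\circ=0$ almost surely, so $\Var(\bm a^\T\bu)=0$ because $c\ge2$. As $X$ has a density, $\bm a$ is a multiple of $\be_1$, and then $\be_1^\T\bu^\circ=1$ forces $\bm a=\bm0$. Thus $\bM$ is positive definite, and
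\[
(E\bA)^{-1}E\bb=\bbeta+\bM^{-1}\bL_0+O(h^2).
\]

The terms of $\bA$ and $\bb$ that contain $w_k$ are bounded by $\phi_k\Psi_k$, where $\Psi_k=\prod_{l\ne k}\psi_l$ is independent of $\phi_k$. If $E\psi^2<\infty$, Lemma~\ref{l:solve} applies with $q=1$ and gives the expansion. If only $E\psi<\infty$, split each term according to whether $\Psi_k\le\Lambda$. The first part has second moment $O(h^{-1})$. The second has absolute mean at most $C\,E(\Psi_k;\Psi_k>\Lambda)$, which tends to zero as $\Lambda\to\infty$. So the averages of the $\bA_j$ and $\bb_j$ are still within $o_P(1)$ of their means, and the limit follows. \qed

\newapp{B}
\section*{Appendix B: Proof of Theorem~\ref{th:random}-(ii)}
Now $\bA=\bar\bv\bar\bv^\T\prod_iw_i$ and $\bb=\bar\bv Z\prod_iw_i$. We have $|\bA|+|\bb|\le\prod_i\phi_i$, which has mean $O(1)$ and second moment $O(h^{-c})$. Since $Z-\bar\bv^\T\btheta_h=\bar\varepsilon$,
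\[
E\bb-(E\bA)\btheta_h=c^{-2}\sum_{k,l}E\Big(\bv_k\varepsilon_l\prod_iw_i\Big)=\bm0.
\]
Indeed, each expectation factors over the members of the pool, and member $l$ contributes $E(w\bv\varepsilon)$ or $E(w\varepsilon)$, which vanish by \eqref{eq:orth}. The same factorization and \eqref{eq:S} give
\[
E\bA\to c^{-1}f^c\{\tilde\bmu_0+(c-1)\bmu_0^*\bmu_0^{*\T}\}=c^{-1}f^c\,\bP\tilde\bmu_0,
\qquad \bP=\bI+(c-1)\bmu_0^*\be_1^\T.
\]
The limit is nonsingular because $\det\bP=c$. Lemma~\ref{l:solve} with $q=c$ gives $\hat m_2(x)=\be_1^\T\btheta_h+O_P\{(Jh^c)^{-1/2}\}$, and \eqref{eq:bias} completes the proof. \qed

\medskip
To recover the form printed by WMLH, note that \eqref{eq:replace} replaces $\tilde\bmu_0$, $\bmu^*_\ell$ and $\tilde\bmu_1$ by $\bP\tilde\bmu_0$, $\bP\bmu^*_\ell$ and $\bP\{\tilde\bmu_1+(c-1)\bmu_1^*\bmu_0^{*\T}\}$, where we used $\bP\bmu_1^*=\bmu_1^*$. All factors $\bP$ cancel in \eqref{eq:B}, leaving one extra term, a multiple of $\be_1^\T\tilde\bmu_0^{-1}\bmu_1^*$. This is zero, since $\bmu_1^*$ is the second column of $\tilde\bmu_0$ if $p\ge1$, and is zero if $p=0$.

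\newapp{C}
\section*{Appendix C: Proof of Theorem~\ref{th:random}-(iii)}
\subsection{The expansion}
Let $\tilde m$ be $\hat m_3(x)$ with $\mu=EY$ in place of $\hat\mu$. Adding a constant to all responses adds it to the fitted intercept, so
\begin{equation}\label{eq:shift}
\hat m_3(x)=\tilde m-(c-1)(\hat\mu-\mu)=\tilde m+O_P(N^{-1/2}).
\end{equation}
The normal equations for $\tilde m$ have
\[
\bA=c^{-1}\sum_kw_k\bv_k\bv_k^\T,\qquad
\bb=c^{-1}\sum_kw_k\bv_k\Big\{Y_k+\sum_{l\ne k}(Y_l-\mu)\Big\}.
\]
The inner sum is centered, has finite variance, and is independent of member $k$. Hence $E\bA=\bS_h$, $E\bb=E(w\bv Y)$, and $E(|\bA|+|\bb|)^2\le CE\phi^2=O(h^{-1})$. Lemma~\ref{l:solve} with $q=1$ and \eqref{eq:bias} give the expansion.

\subsection{The conditional variance}
With $\hat\bS=J^{-1}\sum_j\bA_j=f\tilde\bmu_0+o_P(1)$, we have $Nh\,\Var(\tilde m|\bbX)=\be_1^\T\hat\bS^{-1}\bGamma\hat\bS^{-1}\be_1$, where
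\[
\bGamma=\frac hN\sum_j\sum_{k,k',l}w_{jk}w_{jk'}\bv_{jk}\bv_{jk'}^\T\sigma^2(X_{jl}).
\]
The terms with $k\ne k'$ contribute $O(h^{1/2})$ in $L^1$, because $E|w\bv|=O(1)$ and $E\{|w\bv|\sigma^2(X)\}\le(\bar\sigma^2E\phi^2)^{1/2}$. Those with $k=k'$ and $|U_{jk}|>\eta$ contribute $o(1)$ in $L^1$, by \eqref{eq:far}. What remains is $c^{-1}$ times the sum over $(k,l)$ of
\[
\frac1{Jh}\sum_jg(T_{jk})I(|U_{jk}|\le\eta)\,\sigma^2(X_{jl}),\qquad g(t)=K^2(t)\bv(t)\bv(t)^\T.
\]
By dominated convergence, its mean tends to $f\sigma^2(x)\tilde\bnu_0$ if $l=k$, and to $f\bar\sigma^2\tilde\bnu_0$ otherwise. If $g$ and $\sigma^2$ are bounded, its variance is $O\{(Jh)^{-1}\}$. In general, $g$ is integrable, and truncating $g$ and $\sigma^2$ at level $\Lambda$ causes an $L^1$ error that tends to zero as $\Lambda\to\infty$, uniformly in $h$. Thus
\[
\bGamma=f\{\sigma^2(x)+(c-1)\bar\sigma^2\}\tilde\bnu_0+o_P(1).
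\]
This proves the variance formula for $\tilde m$. It carries over to $\hat m_3(x)$ by \eqref{eq:shift}, since $Nh\,\Var(\hat\mu|\bbX)=O_P(h)$. \qed

\medskip
When $c=1$, this appendix gives the expansion and conditional variance of the unpooled estimator. In that case neither $\Var(Y)<\infty$ nor the normalization $\mu_0=1$ has been used, here or in Lemma~\ref{l:one} and \eqref{eq:bias}. So both results apply to the estimators $\hat m_{0,a}(x)$ of Theorem~\ref{th:homo}.

\newapp{D}
\section*{Appendix D: Proof of Theorem~\ref{th:homo}}
Let $\omega_j=c^{-1}\sum_kK(T_{jk})$ if $a=1$, and $\omega_j=\prod_kK(T_{jk})$ if $a=2$. The pooled fit $\hat\btheta$ and the unpooled fit $\hat\btheta_0$ with kernel $K_a$ solve
\[
\sum_{j,k}\omega_j\bar\bv_j(Y_{jk}-\bv_{jk}^\T\hat\btheta)=\bm0,\qquad
\sum_{j,k}K_a(T_{jk})\bv_{jk}(Y_{jk}-\bv_{jk}^\T\hat\btheta_0)=\bm0.
\]
Put $\bd_{jk}=\omega_j\bar\bv_j-K_a(T_{jk})\bv_{jk}$ and $\bG=\sum_{j,k}K_a(T_{jk})\bv_{jk}\bv_{jk}^\T$. Subtracting the equations gives
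\begin{equation}\label{eq:diff}
\Big(\bG+\sum_{j,k}\bd_{jk}\bv_{jk}^\T\Big)(\hat\btheta-\hat\btheta_0)=\sum_{j,k}\bd_{jk}(Y_{jk}-\bv_{jk}^\T\hat\btheta_0).
\end{equation}

We work on the event that each of $[-2,-1)$ and $(1,2]$ contains at least $c$ of the $T_{jk}$. Its probability tends to one, since both counts are binomial with mean asymptotic to $Nhf\to\infty$. Call a pool active if it has a member with $|T_{jk}|\le1$. For any other pool, all $\bd_{jk}$ vanish. An active pool consists of $c$ consecutive points, so it cannot reach across either of these two intervals. The interval $I_j$ spanned by its $T_{jk}$ therefore lies in $[-2,2]$.

Let $\mathrm{osc}_jK$ be the oscillation of $K$ on $I_j$. For an active pool, $|\bar\bv_j-\bv_{jk}|\le C|I_j|$ and $|\omega_j-K_a(T_{jk})|\le C\,\mathrm{osc}_jK$; for the product, change one bounded factor at a time. The intervals $I_j$ are almost surely disjoint. Writing $\mathrm{TV}(K)$ for the total variation of $K$, we obtain
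\begin{equation}\label{eq:tele}
\sum_{j,k}|\bd_{jk}|\le C\sum_{j\ \mathrm{active}}(|I_j|+\mathrm{osc}_jK)\le C\{4+\mathrm{TV}(K)\}.
\end{equation}

By Lemma~\ref{l:one} and Chebyshev's inequality, $\bG/(Nh)$ converges in probability to a nonsingular matrix. By \eqref{eq:tele}, the matrix on the left of \eqref{eq:diff} is $\bG+O(1)$. Both matrices thus have inverses of order $O_P\{(Nh)^{-1}\}$.

Write $\|\xi\|=\{E(|\xi|^2\mid\bbX)\}^{1/2}$. Once $2h\le\eta$, we have $\|Y_{jk}\|\le C$ and $|\bv_{jk}|\le C$ in all active pools. The number of $T_{jk}$ in $[-1,1]$ is $O_P(Nh)$, so the triangle inequality gives $\|\hat\btheta_0\|=O_P(1)$. By \eqref{eq:tele}, the right side of \eqref{eq:diff} then has norm $O_P(1)$. Hence $\|\hat\btheta-\hat\btheta_0\|=O_P\{(Nh)^{-1}\}$, which proves \eqref{eq:close}.

It follows that $\hat m_a(x)$ and $\hat m_{0,a}(x)$ differ by $O_P\{(Nh)^{-1}\}=o_P\{(Nh)^{-1/2}\}$, and so do their conditional standard deviations. Sorting does not affect $\hat m_{0,a}(x)$, so the remaining assertions follow from Appendix C with $c=1$ and kernel $K_a$. \qed

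\end{document}
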